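# Two Environments Linearize Nonseparable Causal Models with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structural causal models in which each variable is an unknown function of its predecessors and of a scalar disturbance, increasing in the disturbance. Hidden confounders may make the disturbances arbitrarily dependent. Data come from two environments, and the disturbances in the second carry additional unobserved Gaussian noise with unknown mean and covariance. We first show that if this covariance is nonsingular, the two distributions determine the whole model up to a triangular affine transformation of the disturbances, for any number of variables. The nonparametric problem is therefore exactly as ambiguous as the linear one. Secondly, if the added noises are independent, the set of affected variables is identified, and so is every counterfactual under interventions on them. If the noise of a confounder may also change, exactly two counterfactual maps survive in the non-Gaussian treatment–outcome model. Finally, for centered nonsingular noise we characterize the pairs of distributions that the model can generate, and recover the model by convex minimization. The proofs treat the two environments as a tournament in which the disturbances are the players' strengths.

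## 1 Introduction

A hidden confounder usually prevents us from learning a causal effect from one observational distribution. Data gathered in several environments can help, even when nobody has recorded what differs between them.

Kivva, Akbari, Salehkaleybar and Kiyavash (2025) analyzed this possibility in the linear model

$$T=\alpha\epsilon_u+\epsilon_t,\qquad Y=\beta T+\gamma\epsilon_u+\epsilon_y, \tag{1}$$

where $\epsilon_u$ is the confounder. Under non-Gaussianity conditions, two environments determine $\beta$ if they differ in a single known component among $\epsilon_t,\epsilon_u,\alpha,\gamma$. If both $\epsilon_u$ and $\epsilon_t$ change, then $\beta$ cannot be told apart from $\beta+\gamma/\alpha$. Those authors also ask whether a larger family of environments can succeed where every pair fails.

These results rest on moment identities that require linearity, as does the older method of identification through heteroskedasticity (Rigobon, 2003). Kolesár and Plagborg-Møller (2025) showed that under nonlinearity such estimators can report an effect where there is none, or one of the wrong sign. They also found that a natural nonparametric version of the method has very wide identified sets. This raises a basic question: does the causal information come from the heterogeneity or from the linear form?

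In this paper, we show that monotonicity can replace linearity. We assume no additivity, differentiability, parametric form or completeness, and the conclusions hold for every model in the class, with no exceptional set. We do need a known causal order and an assumption on how the environments differ.

Our contributions are the following.

- We prove that two environments related by a nonsingular Gaussian increment identify the model up to a triangular affine map, and we describe what is identified when the increment is singular (Theorem 1).
- For independent increments with unknown targets, we identify the targets and show that they are exactly the variables with identifiable effects (Theorem 2).
- For the nonparametric version of (1), with the confounder among the noises that may change, we obtain exactly two candidates (Theorem 3). We also give three environments that identify an effect although no two of them do (Corollary 1).
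- When the extra noise is added directly to a vector of treatments, it may have any unknown symmetric law (Theorem 4). For noise inside an unknown mechanism this is impossible (Theorem 6).
- For centered nonsingular increments, we give a population-level algorithm that returns the model whenever one exists and rejects otherwise (Theorem 5).

## 2 Preliminaries

### 2.1 Notation

The observed variables $X=(X_1,\dots,X_n)$ are listed in a known causal order. A structural causal model (SCM) consists of equations

$$X_j=f_j(X_{<j},W_j),\qquad j=1,\dots,n,$$

and a law for the disturbance $W=(W_1,\dots,W_n)$. Hidden confounding is represented by dependence among the $W_j$.

A superscript $(i)$ refers to environment $i$, and $P_i$ is the law of $X^{(i)}$. We write $\sim$ for equality in law, $e_j$ for the $j$-th unit vector, and $\Phi,\varphi$ for the standard normal distribution function and density.

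A continuous map $\Psi:\mathbb R^n\to\mathbb R^n$ is *triangular* if each $\Psi_j(w)$ depends only on $w_{\le j}$ and is an increasing bijection of $\mathbb R$ in $w_j$. Triangular maps are homeomorphisms and form a group. The linear ones are the lower-triangular matrices with positive diagonal, which we call *triangular matrices*.

### 2.2 Identifiability from two environments

**Assumption 1 (Monotone SCM).** Each $f_j$ is continuous, is an increasing bijection of $\mathbb R$ in its last argument, and is shared by the environments.

Equivalently, $X^{(i)}=\Psi(W^{(i)})$ for a single triangular map $\Psi$.

**Assumption 2 (Overlap).** $W^{(1)}$ has an almost everywhere positive density.

**Assumption 3 (Noise change).** $W^{(2)}\sim W^{(1)}+\xi$, where $\xi\sim N(\mu,\Sigma)$ is independent of $W^{(1)}$ and $\mu\in\operatorname{range}\Sigma$. Both $\mu$ and $\Sigma$ are unknown, and $\Sigma$ may be singular.

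**Assumption 4 (Moments).** Either $\mu=0$, or $\mathbb E\,e^{\theta\cdot W^{(1)}}<\infty$ for all $\theta\in\mathbb R^n$.

For example, let $W^{(i)}=h(U)+\epsilon^{(i)}$, where the confounder $U$ and the function $h$ are arbitrary and the $\epsilon_j^{(i)}$ are independent nondegenerate Gaussians. Assumptions 2 and 3 hold if each $\epsilon_j$ either keeps its law or has a larger variance in environment 2. A non-diagonal $\Sigma$ arises when a confounder that enters $W$ linearly also becomes noisier.

A *model* is a tuple $\mathcal M=(\Psi,\operatorname{law}(W^{(1)}),\mu,\Sigma)$ satisfying Assumptions 1–4. Two models are *equivalent* if they generate the same pair $(P_1,P_2)$.

Consider a unit observed at $x=\Psi(w)$. The intervention $do(X_j=t)$ overrides equation $j$ and keeps the other disturbances. The unit's counterfactual is therefore

$$C_j(x,t)=\Psi(w+se_j),\qquad\text{where } s \text{ solves } \Psi_j(w+se_j)=t. \tag{2}$$

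Joint interventions are compositions of these maps in causal order. The interventional law in environment $i$ is the image of $P_i$ under $C_j(\cdot,t)$. Thus $C_j$ determines average, quantile and individual effects.

**Definition 1 (Identifiability).** A feature of $\mathcal M$ is *identifiable* within a class of models if all equivalent models in that class agree on it.

## 3 Main result

Let $L$ be a triangular matrix and $c$ a vector. Replacing $W$ by $LW+c$, and adjusting $\Psi$ so that $X$ is unchanged, gives an equivalent model. This ambiguity is already present in linear SCMs. Our main theorem says that nonlinearity adds nothing to it in the directions where the noise has changed.

**Theorem 1.** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be equivalent models, and let $\Theta=\tilde\Psi^{-1}\circ\Psi$. There is a triangular matrix $L$ such that $\tilde\Sigma=L\Sigma L^\top$, $\tilde\mu=L\mu$, and*

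$$\Theta(w+v)=\Theta(w)+Lv\qquad\text{for all } w\in\mathbb R^n,\ v\in\operatorname{range}\Sigma .$$

*In particular, if $\Sigma$ is nonsingular, the models equivalent to $\mathcal M$ are exactly those obtained by the substitutions $\tilde W=LW+c$.*

Appendix A contains the proofs. The idea is as follows. Take one unit from each environment, with the same value of $X_{<j}$, and ask which has the larger $X_j$. The unknown function $f_j$ cancels from this comparison because it is increasing.

In law, the second unit is a unit of environment 1 plus Gaussian noise. The comparison is therefore a game between two units of environment 1 in the paired-comparison model of Thurstone (1927), with their values of $W_j$ as strengths. We never see who the opponent was, but each unit's overall winning rate is observable. Confounding affects only who plays whom. After a reweighting, the schedule of games is symmetric, and under a symmetric schedule the winning rates determine the strengths.

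When $\Sigma$ is nonsingular, Theorem 1 turns a nonlinear problem into a linear one. For any equivalent model, $\tilde\Psi^{-1}(X)=LW+c$. This holds in every environment that shares $\Psi$, whatever its disturbance law. Any method for linear models can then be used to learn about $L$.

### 3.1 The case of independent changes

Suppose the increments are independent, so that $\Sigma$ is diagonal. Let $S=\{j:\Sigma_{jj}>0\}$ be the unknown set of disturbances that change.

**Theorem 2.** *Within the class of models with diagonal $\Sigma$:*

1. *The set $S$ is identifiable.*
2. *For $j<n$, the map $C_j$ is identifiable if and only if $j\in S$. All joint interventions on variables in $S$ have identifiable counterfactuals.*
3. *If $S=\{1,\dots,n\}$, every $f_j$ is identifiable up to the location and scale of $W_j$. In particular, the direct causes of every variable are identifiable.*

The same two environments serve all $n$ variables. The baseline disturbance may be Gaussian. If $\mu=0$, it need not have any moments.

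### 3.2 The case where the confounder also changes

The nonparametric version of (1) is

$$T=f_t(W_t),\quad Y=f_y(T,W_y),\qquad W_t=\alpha\epsilon_u+\epsilon_t,\quad W_y=\gamma\epsilon_u+\epsilon_y, \tag{3}$$

with independent noises and $\alpha\gamma\neq0$. In environment 2, an unknown subset of $\{\epsilon_u,\epsilon_t,\epsilon_y\}$ receives independent nondegenerate Gaussian increments. Constants count as Gaussian in the next statement.

**Theorem 3.** *Consider the class of models of the form (3). Suppose that at least two of the three noises change, and that $\epsilon_u^{(1)}$ and $\epsilon_t^{(1)}$ are non-Gaussian. Then exactly two counterfactual maps for $do(T=t)$ are compatible with $(P_1,P_2)$. For a unit with disturbances $(w_t,w_y)$, they give the outcomes*

$$f_y(t,w_y)\qquad\text{and}\qquad f_y\Big(t,\;w_y+\frac{\gamma}{\alpha}\big(f_t^{-1}(t)-w_t\big)\Big).$$

In the linear model these are the slopes $\beta$ and $\beta+\gamma/\alpha$. So the exchange of $\epsilon_u$ and $\epsilon_t$ used by Salehkaleybar et al. (2020) and Kivva et al. (2025) is the only obstruction, even when both mechanisms are unknown functions.

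A third environment can remove the linear ambiguity without any factor structure or non-Gaussianity.

**Corollary 1.** *Consider models with nonsingular $\Sigma$ in which $W^{(1)}$ has all exponential moments. Add a third environment with the same $\Psi$ and with $W^{(3)}\sim W^{(1)}+\delta e_j$, for a given $j<n$ and an unknown $\delta\ne0$. Then $C_j$ is identifiable from the three environments, but not from any two of them.*

This is an instance of the phenomenon that Kivva et al. (2025) ask about. The first two environments remove the nonlinearity, and the third fixes the remaining coefficients.

### 3.3 The case of a treatment noise with unknown law

Now let $T\in\mathbb R^d$ be a vector of treatments and let $Y=f(T,W)$, with $f$ as in Assumption 1. The pair $(T^{(1)},W^{(1)})$ may have any almost everywhere positive density, so no treatment equation is specified. In place of Assumptions 3 and 4, suppose that

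$$(T^{(2)},W^{(2)})\sim(T^{(1)}+V,\;W^{(1)}+\eta). \tag{4}$$

Here $V$, $\eta$ and $(T^{(1)},W^{(1)})$ are independent. The law $\nu$ of $V$ is unknown and symmetric about the origin, and $\eta\sim N(0,\sigma^2)$ with unknown $\sigma\ge0$. Let $H$ be the closed subgroup of $\mathbb R^d$ generated by the support of $\nu$.

**Theorem 4.** *Suppose that the density of $T^{(1)}$ is square integrable and that its characteristic function is nonzero on a dense set. Within the class (4), the law $\nu$ is identifiable. The map that sends a unit's outcome at treatment $t$ to its outcome at treatment $t'$ is identifiable if and only if $t'-t\in H$.*

For example, let $T^{(i)}=h(U)+\sigma_i\epsilon_t$ with $0<\sigma_1<\sigma_2$, where $\epsilon_t$ is centered Gaussian, Laplace, logistic or Student. These laws are self-decomposable (Steutel and van Harn, 2004), so $\sigma_2\epsilon_t\sim\sigma_1\epsilon_t+V$ with $V$ independent and symmetric. The characteristic function of $V$ is below one away from zero, so $H=\mathbb R$. The analyst need not know which family applies.

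### 3.4 Recovering and testing the model

We return to Assumptions 1–4 and take $\mu=0$ and $\Sigma$ nonsingular. Put

$$D_j(x)=P_2(X_j\le x_j\mid X_{<j}=x_{<j}).$$

Call a pair $(P_1,P_2)$ *regular* if both laws have full support and the same null sets, and each $D_j$ has a continuous version that is an increasing bijection onto $(0,1)$ in $x_j$. Every model with nonsingular $\Sigma$ generates a regular pair.

In Algorithm 1, $X$ and $X'$ are independent draws from $P_1$. All functions and sets in round $j$ depend only on $x_{\le j}$.

> **Algorithm 1.** Input: a regular pair $(P_1,P_2)$.
>
> For $j=1,\dots,n$:
>
> 1. Set $k(x,x')=\exp\big(-\tfrac12\|R_{<j}(x)-R_{<j}(x')\|^2\big)$, with $k=1$ when $j=1$.
> 2. Set $b(x)=\mathbb E[k(x,X')]\,(2D_j(x)-1)$.
> 3. Reject unless $\mathbb E\,b(X)=0$ and, for every set $A$ with $0<P_1(A)<1$,
> $$\mathbb E\big[b(X)1_A(X)\big]<\mathbb E\big[k(X,X')1_A(X)1_{A^c}(X')\big]. \tag{5}$$
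> 4. Let $R_j$ be a continuous solution of
> $$b(x)=\mathbb E\big[k(x,X')\{2\Phi(R_j(x)-R_j(X'))-1\}\big]. \tag{6}$$
>
> Return $R=(R_1,\dots,R_n)$.

**Theorem 5.** *A regular pair is generated by a model with $\mu=0$ and nonsingular $\Sigma$ if and only if Algorithm 1 does not reject.*

*Whenever step 4 is reached, its solution exists and is unique up to an additive constant. The output $R$ is triangular, and $\Psi=R^{-1}$ defines a model with $\Sigma=I$ that generates the pair.*

*If $R_j(X)$ is integrable, then $R_j$ is, up to a constant, the unique integrable minimizer of the convex functional*

$$\mathcal L(g)=\mathbb E\big[k(X,X')\,\ell(g(X)-g(X'))\big]-2\,\mathbb E\big[b(X)g(X)\big],\qquad \ell(u)=\int_0^u(2\Phi-1).$$

The minimization needs no monotonicity constraint. If the true $\Sigma$ is diagonal, Theorem 2 shows that inserting $\Psi=R^{-1}$ in (2) gives the true counterfactuals. Step 3 lists all the testable implications of the model for regular pairs.

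### 3.5 Non-identifiability

Theorem 4 leaves the law of the treatment increment unspecified. This cannot be done for an increment that passes through an unknown mechanism. Call a distribution function $K$ *admissible* if it is continuous, strictly increasing, symmetric about zero and has a finite mean.

**Theorem 6.** *Let $n=2$ and $\xi\sim N(0,I)$, and let $W^{(1)}$ be standard bivariate normal with correlation $\varrho$, where $0<|\varrho|<1$. Let $K$ be any admissible non-Gaussian distribution function. Then $(P_1,P_2)$ is also generated by an SCM that satisfies Assumptions 1 and 2, has independent increments with laws $N(0,1)$ and $K$, and has a different counterfactual map $C_1$.*

The reason is that condition (5) does not involve $\Phi$. The shape of the last increment is thus an assumption that two environments cannot check.

## 4 Related Work

One line of research uses changes in noise to identify linear effects under confounding. It includes Rigobon (2003), backShift (Rothenhäusler et al., 2015), the causal Dantzig (Rothenhäusler et al., 2019) and Kivva et al. (2025). The model of an environment as an unobserved independent shift of the disturbances comes from this literature. Schur et al. (2026) allow nonlinear confounding but keep a linear effect. Our theorems do not contain those of Kivva et al., who allow arbitrary changes in one noise law, and changes in $\alpha$ or $\gamma$, inside the linear model. The negative results of Kolesár and Plagborg-Møller (2025) concern structural functions with unrestricted disturbances, so they do not conflict with ours.

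A second line studies nonseparable models with an observed instrument. Assumption 1 is the rank invariance condition of that literature. For continuous treatments, Chernozhukov and Hansen (2005) use completeness-type conditions. Torgovitsky (2015) and D'Haultfœuille and Février (2015) showed that a binary instrument can suffice if the treatment equation is monotone in a scalar unobservable. Gunsilius (2023) extended this to vector treatments under cyclic monotonicity. These are the closest results in their conclusions. In them, the instrument moves each unit's treatment deterministically and leaves the law of the outcome disturbance unchanged. Here the movement is random, and the outcome disturbance and the confounder may change too, so the environment need not be a valid instrument.

A third line identifies invertible nonlinear models. Nasr-Esfahany et al. (2023) treat confounded counterfactuals using instruments or adjustment variables. Khemakhem et al. (2020) use conditionally independent sources and a number of environments that grows with the dimension. Montagna and Locatello (2026) obtain counterfactuals from three environments, again with independent sources. Saengkyongam and Silva (2020) allow jointly Gaussian confounding in additive models and use single-variable interventions. We know of no earlier result that identifies a nonseparable SCM with arbitrarily dependent disturbances from two environments.

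Our tools come from the theory of paired comparisons. For finitely many players, the relation between scores and strengths goes back to Zermelo (1929), and inequalities of the type (5) to Landau (1953) and Moon (1963). Joe (1988) obtained the Thurstone and Bradley–Terry models by maximizing an entropy; see also Aldous and Kolesnik (2022). Lemma 2 below is a weighted continuum version of these facts and uses Joe's variational idea. For $n=1$, Theorem 1 is close to uniqueness theorems for fronts of convolution equations (Bates et al., 1997). The reduction of confounded causal identification to a tournament is, to our knowledge, new.

## 5 Conclusion

Two environments that differ by a nonsingular Gaussian increment determine a monotone SCM up to the ambiguity of a linear model. Independent increments remove that ambiguity. In the non-Gaussian model with one confounder, it reduces to two candidates.

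Our results concern population distributions, and we give no finite-sample rates or experiments. Three identification questions remain open. One is the case in which some noise variances rise while others fall. Another is the nonparametric effect of changing $\alpha$ or $\gamma$ in (3). The last is the number of candidates in (3) when a single unknown noise changes.

## References

- D. Aldous and B. Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *Stochastic Processes and their Applications*, 2022.
- P. Bates, P. Fife, X. Ren and X. Wang. Traveling waves in a convolution model for phase transitions. *Archive for Rational Mechanics and Analysis*, 1997.
- V. Chernozhukov and C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 2005.
- X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 2015.
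- F. Gunsilius. A condition for the identification of multivariate models with binary instruments. *Journal of Econometrics*, 2023. Corrigendum: arXiv:2607.01429.
- H. Joe. Majorization, entropy and paired comparisons. *Annals of Statistics*, 1988.
- A. Kagan, Yu. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- Y. Kivva, S. Akbari, S. Salehkaleybar and N. Kiyavash. Causal effect identification in heterogeneous environments from higher-order moments. *UAI*, 2025. arXiv:2506.11756.
- M. Kolesár and M. Plagborg-Møller. Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415, 2025.
- H. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 1953.
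- F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- J. Moon. An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics*, 1963.
- A. Nasr-Esfahany, M. Alizadeh and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
- R. Rigobon. Identification through heteroskedasticity. *Review of Economics and Statistics*, 2003.
- D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.
- D. Rothenhäusler, P. Bühlmann and N. Meinshausen. Causal Dantzig. *Annals of Statistics*, 2019.
- S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*, 2020.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
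- F. Schur, L. Kühne, J. von Kügelgen and J. Peters. Outstrumental variable regression. arXiv:2611.00266, 2026.
- F. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Dekker, 2004.
- L. Thurstone. A law of comparative judgment. *Psychological Review*, 1927.
- A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 2015.
- E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 1929.

## Appendix A: Proofs

### A.1 The comparison lemma

We use the following setting.

- $(Z,R)\in\mathbb R^d\times\mathbb R$, with $d\ge0$, has a density $p$ with $0<p<\infty$.
- $r(z,w)$ is continuous and strictly increasing in $w$.
- $V\in\mathbb R^d$ has law $\nu$.
- Each of $\eta,\tilde\eta$ is either identically zero or normal with variance one. Their means are $m,\tilde m$ and their distribution functions are $K,\tilde K$.
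- $(Z,R)$, $V$, $\eta$ and $\tilde\eta$ are independent.

Given a measurable weight $\omega(z)>0$, let $M$ be the measure on pairs $((z,w),(z',w'))$ obtained from

$$\omega(z)\,p(z,w)\,p(z-v,w')\,dz\,dw\,dw'\,\nu(dv)$$

by setting $z'=z-v$. This is the schedule of games.

**Lemma 1.** *Suppose that $M$ is finite and invariant under exchanging $(z,w)$ and $(z',w')$. If $m\tilde m\ne0$, suppose also that $e^{cw}$ and $e^{c\,r(z,w)}$ are $M$-integrable for every real $c$. Assume that*

$$\big(Z+V,\ r(Z+V,R+\eta)\big)\sim\big(Z+V,\ r(Z,R)+\tilde\eta\big). \tag{7}$$

*Then $K=\tilde K$, and $r(z-v,w)=r(z,w)$ for all $z,w$ and all $v\in\operatorname{supp}\nu$. If $\eta$ is not identically zero, then also $r(z,w+s)=r(z,w)+s$ for all $z,w,s$.*

*Proof.* Write $\Delta=w-w'$ and $\tilde\Delta=r(z,w)-r(z',w')$. Both are nonzero $M$-almost everywhere, since for fixed $(z,z',w')$ each vanishes for at most one $w$. For a function $\psi=\psi(z,w)$, write $\psi'=\psi(z',w')$.

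**Step 1: the two sides of (7) give the same winning rates.** For measurable $\psi\ge0$, put

$$h(z,\tau)=\int\psi(z,w)\,\omega(z)\,p(z,w)\,1\{\tau\le r(z,w)\}\,dw .$$

Take the expectation of $h$ under each side of (7). Denote the value of $(Z,R)$ by $(z',w')$ and the value of $Z+V$ by $z$. On the left, monotonicity turns the indicator into $1\{\eta\le\Delta\}$. On the right, the indicator is $1\{\tilde\eta\le\tilde\Delta\}$. Tonelli's theorem gives

$$\int\psi\,K(\Delta)\,dM=\int\psi\,\tilde K(\tilde\Delta)\,dM . \tag{8}$$

By linearity, (8) holds for all $M$-integrable $\psi$. The symmetry of $M$ then yields

$$\int\big[\psi K(\Delta)+\psi'K(-\Delta)\big]dM=\int\big[\psi\tilde K(\tilde\Delta)+\psi'\tilde K(-\tilde\Delta)\big]dM. \tag{9}$$

For $\Delta\ne0$, the number $K(\Delta)+K(-\Delta)-1$ has the sign of $-m$, and it is zero if $m=0$. Taking $\psi=1$ in (9) shows that $m$ and $\tilde m$ are both zero, both negative or both positive.

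**Step 2: the case $m=\tilde m=0$.** Here (9) becomes

$$\int(\psi-\psi')\big[K(\Delta)-\tilde K(\tilde\Delta)\big]dM=0. \tag{10}$$

Suppose that $K=\tilde K=\Phi$, and take $\psi=\arctan(w-r(z,w))$. Both factors in (10) have the sign of $\Delta-\tilde\Delta$. Hence $\Delta=\tilde\Delta$ almost everywhere.

Suppose that $\eta\equiv0$, and take $\psi=\arctan w$. Since $K(\Delta)=1\{\Delta\ge0\}$, the integrand in (10) is nonnegative. Hence $\tilde K(\tilde\Delta)=1\{\Delta\ge0\}$ almost everywhere. This excludes $\tilde K=\Phi$, so $\tilde\eta\equiv0$, and $\Delta$ and $\tilde\Delta$ have the same sign almost everywhere. If $\tilde\eta\equiv0$, the choice $\psi=\arctan r$ gives the same conclusion.

**Step 3: the case $m\tilde m>0$.** First suppose that $c=-m$ and $\tilde c=-\tilde m$ are positive. Identity (9) treats the functions $w$ and $r$ alike, so we may assume $c\ge\tilde c$. Take $\psi=e^{2cw}$ and define

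$$g(s)=\psi\,\Phi(c+s)+\psi'\,\Phi(c-s).$$

Then

$$\frac{dg}{ds}=\psi'\,\varphi(c+s)\big(e^{2c\Delta}-e^{2cs}\big),$$

so $g$ has its unique maximum at $s=\Delta$. This is the calculation behind the Neyman–Pearson lemma.

The left integrand in (9) is $g(\Delta)$. The right integrand is at most $g(\tilde\Delta)$, with strict inequality if $\tilde c<c$. The two integrals are finite and equal. Therefore $\tilde c=c$ and $\tilde\Delta=\Delta$ almost everywhere.

If instead $m,\tilde m>0$, subtract both sides of (8) from $\int\psi\,dM$. This gives the preceding case for the functions $-w$ and $-r$.

**Step 4: conclusion.** We have shown that $K=\tilde K$. The measure defining $M$ gives positive mass to every neighborhood of every $(z,w,w',v)$ with $v\in\operatorname{supp}\nu$.

If $\eta$ is not identically zero, then $\Delta=\tilde\Delta$ almost everywhere. By continuity,

$$r(z,w)-w=r(z-v,w')-w'$$

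at all such points, and both claims follow.

If $\eta\equiv0$, continuity gives $r(z,w)\ge r(z-v,w')$ for $w>w'$, and the reverse inequality for $w<w'$. Letting $w'\to w$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Say that a model is in *normal form* if $\Sigma$ is diagonal with entries in $\{0,1\}$. Then the $\xi_j$ are independent, with $\xi_j\sim N(\mu_j,1)$ for $j\in S$ and $\xi_j=0$ otherwise. Let $\mathbb R^S$ be the span of $\{e_j:j\in S\}$.

**Claim.** *Two equivalent models in normal form satisfy $\tilde\xi\sim\xi$, and $\Theta(w+v)=\Theta(w)+v$ for all $w\in\mathbb R^n$ and $v\in\mathbb R^S$.*

Equivalence means that $\tilde W^{(i)}\sim\Theta(W^{(i)})$ for $i=1,2$. Hence

$$\Theta(W^{(1)}+\xi)\sim\Theta(W^{(1)})+\tilde\xi, \tag{11}$$

with $\tilde\xi$ independent of $W^{(1)}$.

We argue by induction. Assume the claim for the coordinates before $j$; there is nothing to assume when $j=1$. Set

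$$Z=W^{(1)}_{<j},\quad R=W_j^{(1)},\quad r=\Theta_j,\quad V\sim\xi_{<j}\sim\tilde\xi_{<j},\quad \eta\sim\xi_j,\quad\tilde\eta\sim\tilde\xi_j .$$

The induction hypothesis gives $\Theta_{<j}(Z)+V=\Theta_{<j}(Z+V)$. Keep the first $j$ coordinates in (11) and apply $\Theta_{<j}^{-1}$ to the first $j-1$ of them. The result is (7).

To choose the weight, split $z=(a,b)$. Here $a$ collects the coordinates in $S$ and $b$ collects the others. Let $\mu_a$ be the corresponding part of $\mu$. Let $p_b$ be a positive finite version of the marginal density of $b$, with $p_b=1$ if $b$ is empty. Take

$$\omega(z)=e^{-2\mu_a\cdot a}/p_b(b).$$

Let $Q$ be the law of two copies of $(Z,R)$ that share $b$ and are conditionally independent given $b$. The increment of $a$ has density proportional to $\exp(-\frac12\|a-a'-\mu_a\|^2)$. Therefore

$$dM=\text{const}\cdot\exp\Big(-\tfrac12\|a-a'\|^2-\mu_a\cdot(a+a')\Big)\,dQ ,$$

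which is symmetric.

If $\mu_a=0$, this density is bounded. Otherwise Assumption 4 and the Cauchy–Schwarz inequality show that $M$ is finite. If $\mu_j\tilde\mu_j\ne0$, both $W^{(1)}$ and $\Theta(W^{(1)})$ have all exponential moments, and Hölder's inequality gives the remaining integrability condition.

Lemma 1 now yields $\tilde\xi_j\sim\xi_j$ and $\Theta_j(w+v)=\Theta_j(w)+v_j$ for $v\in\mathbb R^S$. This proves the claim.

For general models, the Cholesky decomposition of a positive semidefinite matrix gives $\Sigma=AJA^\top$. Here $A$ is a triangular matrix and $J$ is diagonal with entries in $\{0,1\}$. Since $\mu\in\operatorname{range}\Sigma=A\operatorname{range}J$, replacing $W$ by $A^{-1}W$ puts the model in normal form. Do the same for $\tilde{\mathcal M}$.

Apply the claim to $\tilde A^{-1}\circ\Theta\circ A$. It gives $\tilde J=J$, $\tilde A^{-1}\tilde\mu=A^{-1}\mu$, and the stated identity with $L=\tilde AA^{-1}$.

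If $\Sigma$ is nonsingular, that identity says $\Theta(w)=Lw+\Theta(0)$. Conversely, every such substitution preserves Assumptions 1–4 and the pair $(P_1,P_2)$. ∎

### A.3 Proof of Theorem 2

When both covariances are diagonal, we may take $A$ and $\tilde A$ diagonal in the preceding proof. Then $L$ is diagonal and $\tilde S=S$.

For $j\in S$ we have

$$\Psi(w+se_j)=\tilde\Psi\big(\Theta(w)+sL_{jj}e_j\big).$$

The two models thus trace the same curve through each $x$, and (2) gives $\tilde C_j=C_j$. Joint interventions follow by composition.

If $S=\{1,\dots,n\}$, then $\Theta_j(w)=L_{jj}w_j+c_j$. Hence $\tilde f_j(x_{<j},L_{jj}w_j+c_j)=f_j(x_{<j},w_j)$, which is part 3.

Now let $j\notin S$ and $j<n$, and put $\tilde W=W+W_je_n$. Because $\xi_j=0$, this is an equivalent model with the same $\mu$ and $\Sigma$. Its intervention on $X_j$ moves $W$ along $e_j-e_n$ instead of $e_j$. The counterfactual value of $X_n$ therefore differs whenever $t\ne x_j$. ∎

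### A.4 Proofs of Theorem 3 and Corollary 1

We use the following form of Theorem 10.3.1 of Kagan, Linnik and Rao (1973). Suppose that

$$\sum_i a_iS_i\sim c+\sum_l b_lS_l',$$

where the sums are finite, the $a_i$ and $b_l$ are nonzero vectors, and each of the families $(S_i)$ and $(S_l')$ consists of independent scalar variables. Suppose that the $a_i$ are pairwise non-parallel. If $S_i$ is non-Gaussian, then $a_i$ is parallel to some $b_l$.

*Proof of Theorem 3.* The vectors $(\alpha,\gamma)$, $e_1$ and $e_2$ are pairwise non-parallel. At least two of them carry a nondegenerate increment, so $\Sigma$ is nonsingular. By Theorem 1, an equivalent model of the form (3) has $\tilde W=LW+c$. In environment 1, therefore,

$$\epsilon_u\binom{\alpha}{\gamma}+\epsilon_te_1+\epsilon_ye_2\ \sim\ \tilde\epsilon_uL^{-1}\binom{\tilde\alpha}{\tilde\gamma}+\tilde\epsilon_tL^{-1}e_1+\tilde\epsilon_yL^{-1}e_2-L^{-1}c .$$

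Each of $(\alpha,\gamma)$ and $e_1$ must be parallel to one of the three vectors on the right. The third of these is parallel to $e_2$. So $(\alpha,\gamma)$ and $e_1$ are parallel to the first two, in some order. In particular, $L^{-1}e_1$ is parallel to $(1,0)$ or to $(1,\gamma/\alpha)$.

The intervention on $T$ in the second model moves $W$ along $L^{-1}e_1$. This gives the two stated formulas, which differ because $\gamma\neq0$.

The true model realizes the first formula. The second is realized by

$$\tilde W=\big(W_t,\;W_y-\tfrac\gamma\alpha W_t\big).$$

This has the form (3), with $\tilde\epsilon_u=\epsilon_t$, $\tilde\epsilon_t=\alpha\epsilon_u$, $\tilde\epsilon_y=\epsilon_y$, $\tilde\alpha=1$ and $\tilde\gamma=-\gamma/\alpha$. ∎

*Proof of Corollary 1.* Suppose that two models agree on all three environments. Theorem 1 gives $\Theta(w)=Lw+c$, and so

$$\tilde W^{(1)}+\tilde\delta e_j\ \sim\ \tilde W^{(3)}\ \sim\ \tilde W^{(1)}+\delta Le_j .$$

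No probability law is invariant under a nonzero translation. Hence $Le_j$ is parallel to $e_j$, and $\tilde C_j=C_j$ by (2).

For each pair of environments, we now give a model in the class that agrees on that pair and has a different $C_j$. Let $Lw=w+w_je_n$.

- For environments 1 and 2, put $\tilde W^{(i)}=LW^{(i)}$ for $i=1,2$. Define $\tilde W^{(3)}=\tilde W^{(1)}+\delta e_j$.
- For environments 2 and 3, put $\tilde W^{(i)}=LW^{(i)}$ for $i=2,3$. Define $\tilde W^{(1)}=\tilde W^{(3)}-\delta e_j$. The increment from environment 1 to environment 2 is then $L\xi-\delta e_n$.
- For environments 1 and 3, use $\Theta(w)=w+\sin(2\pi w_j/\delta)e_n$, which commutes with translation by $\delta e_j$. Put $\tilde W^{(i)}=\Theta(W^{(i)})$ for $i=1,3$. Define $\tilde W^{(2)}=\tilde W^{(1)}+\xi$.

Each construction preserves positivity of the density and the exponential moments. Each changes the counterfactual value of $X_n$. ∎

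### A.5 Proof of Theorem 4

The characteristic function of $\nu$ is the ratio of those of $T^{(2)}$ and $T^{(1)}$ on a dense set. By continuity, $\nu$ is identifiable.

Take two equivalent models. In each, rescale $W$ so that $\sigma\in\{0,1\}$. Define $r$ by $\tilde f(t,r(t,w))=f(t,w)$. Equivalence gives (7) with $(Z,R)=(T^{(1)},W^{(1)})$.

Take $\omega=1$. Then $M$ is symmetric because $\nu$ is. If $p_T$ is the density of $T^{(1)}$, the total mass of $M$ is

$$\iint p_T(z)\,p_T(z-v)\,dz\,\nu(dv)\le\|p_T\|_2^2<\infty .$$

By Lemma 1, $r(t-v,w)=r(t,w)$ for all $t,w$ and all $v\in\operatorname{supp}\nu$. The vectors $v$ with this property form a closed subgroup, which therefore contains $H$. If $t'-t\in H$, both models send $f(t,w)$ to $\tilde f(t',r(t,w))=f(t',w)$.

If $t'-t\notin H$, the duality theory of closed subgroups of $\mathbb R^d$ gives a vector $\theta$ with $\theta\cdot H\subset2\pi\mathbb Z$ and $\theta\cdot(t'-t)\notin2\pi\mathbb Z$. Put

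$$\tilde W=W+\cos\big(\theta\cdot(T-t)\big).$$

Since $V\in H$ almost surely, this defines an equivalent model satisfying (4). The cosine takes different values at $t$ and $t'$, so the two counterfactual maps differ. ∎

### A.6 Scores and strengths

**Lemma 2.** *Let $X,X'$ be independent random vectors with a common law $P$. Let $k$ be symmetric and measurable with $0<k\le1$, and let $b$ be bounded and measurable. Let $K$ be admissible and put $s=2K-1$. The equation*

$$b(x)=\mathbb E\big[k(x,X')\,s(\rho(x)-\rho(X'))\big]\quad\text{for $P$-almost every }x \tag{12}$$

*has a real-valued measurable solution $\rho$ if and only if $\mathbb E\,b(X)=0$ and (5) holds whenever $0<P(A)<1$. The solution is unique almost everywhere, up to an additive constant.*

*Proof.* A *flow* is a measurable antisymmetric function $\theta(x,x')$ with $|\theta|\le1$. Put $\operatorname{div}\theta(x)=\mathbb E[k(x,X')\theta(x,X')]$. For integrable $g$, antisymmetry gives

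$$\mathbb E\big[g(X)\operatorname{div}\theta(X)\big]=\tfrac12\,\mathbb E\big[k\,\theta\,(g(X)-g(X'))\big]. \tag{13}$$

For $g=1_A$, the right side equals $\mathbb E[k\,\theta\,1_A(X)1_{A^c}(X')]$. The stated conditions are therefore necessary, because $|s|<1$.

If $\rho$ and $\tilde\rho$ both solve (12), apply (13) to their two flows with $g=\arctan(\rho-\tilde\rho)$ and subtract. As in Step 2 of Lemma 1, the resulting integrand is nonnegative. It vanishes only where $\rho-\tilde\rho$ takes the same value at $X$ and $X'$. This proves uniqueness.

We prove sufficiency in three steps. Let $X''$ be a third independent copy of $X$.

**Step 1: some flow has divergence $b$.** The flows form a convex, weakly compact subset of $L^2(P\otimes P)$. Their divergences therefore form a convex, weakly compact subset of $L^2(P)$. For any $g\in L^2(P)$, the hypotheses give

$$\mathbb E[g(X)b(X)]=\int_{\mathbb R}\mathbb E\big[b(X)1\{g(X)>t\}\big]dt\le\int_{\mathbb R}\mathbb E\big[k\,1\{g(X)>t\ge g(X')\}\big]dt=\tfrac12\mathbb E\big[k\,|g(X)-g(X')|\big].$$

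By (13), the last expression is $\mathbb E[g\operatorname{div}\theta]$ for the flow $\theta=\operatorname{sign}(g(x)-g(x'))$. So no $g$ strictly separates $b$ from the set of divergences. By the Hahn–Banach theorem, $b$ belongs to that set.

**Step 2: an optimal flow is balanced on triangles.** Let $\Gamma(u)=\int_0^us^{-1}$. This function is convex, and it is continuous on $[-1,1]$ because $K$ has a finite mean. The functional $\mathbb E[k\Gamma(\theta)]$ is convex and continuous in $L^2$, hence weakly lower semicontinuous. Let $\theta$ minimize it among flows with divergence $b$, and put

$$\lambda=s^{-1}(\theta)\in[-\infty,\infty].$$

For a triple $(x,x',x'')$, write $\lambda_{12},\lambda_{23},\lambda_{31}$ for the values of $\lambda$ on the arcs $(x,x')$, $(x',x'')$, $(x'',x)$. For $0<\delta<1$, let $B$ be the set of triples such that $\theta\le1-\delta$ and $k\ge\delta$ on all three arcs, and

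$$\lambda_{12}+\lambda_{23}+\lambda_{31}<0 .$$

Define

$$q(x,x')=\Pr\big((x,x',X'')\in B\big),\qquad h(x,x')=\frac{q(x,x')-q(x',x)}{k(x,x')} .$$

The set $B$ is invariant under cyclic permutations, so $\operatorname{div}h=0$. We have $|h|\le1/\delta$. Moreover, $h>0$ implies $\theta\le1-\delta$, and $h<0$ implies $\theta\ge-1+\delta$. Hence $\theta+\varepsilon h$ is a flow with divergence $b$ for $0<\varepsilon\le\delta^2$.

As $\varepsilon\downarrow0$, the quotients $k\,[\Gamma(\theta+\varepsilon h)-\Gamma(\theta)]/\varepsilon$ are bounded above and decrease to

$$k\lambda h=\lambda(x,x')q(x,x')+\lambda(x',x)q(x',x).$$

Here $0\cdot\infty=0$, and both terms on the right are bounded above. Optimality and monotone convergence give

$$0\le\mathbb E[k\lambda h]=2\,\mathbb E[\lambda_{12}1_B]=\tfrac23\,\mathbb E\big[(\lambda_{12}+\lambda_{23}+\lambda_{31})1_B\big].$$

So $B$ is null. Let $\delta\to0$, and apply the result to both orientations of a triple. For almost every triple, one of two alternatives then holds:

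- the three values of $\lambda$ are finite and sum to zero;
- both $+\infty$ and $-\infty$ occur among them.

**Step 3: $\lambda$ is finite.** Put $\sigma=\pm1$ where $\lambda=\pm\infty$, and $\sigma=0$ elsewhere. By Step 2, for almost every triple, the difference $\sigma(x,x'')-\sigma(x',x'')$ is nonnegative if $\sigma(x,x')=1$, zero if $\sigma(x,x')=0$, and nonpositive if $\sigma(x,x')=-1$.

Let $u(x)=\mathbb E\,\sigma(x,X'')$. For almost every pair, it follows that $u(x)>u(x')$ implies $\sigma(x,x')=1$. It also follows that $u(x)=u(x')$ implies $\sigma(x,\cdot)=\sigma(x',\cdot)$ almost everywhere.

Suppose that $u$ is not almost surely constant. Then some set $A=\{u>t\}$ has $0<P(A)<1$, and $\theta=1$ almost everywhere on $A\times A^c$. By (13), this gives equality in (5), a contradiction.

So $u$ is constant, and $\sigma$ is almost everywhere a function of its second argument alone. Antisymmetry then forces $\sigma=0$.

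Thus $\lambda$ is finite and sums to zero on almost every triple. By Fubini's theorem, there is a point $x_0$ such that $\lambda(x,x')=\lambda(x,x_0)-\lambda(x',x_0)$ for almost every pair, with all terms finite. The function $\rho=\lambda(\cdot,x_0)$ solves (12). ∎

### A.7 Proof of Theorem 5

**A model passes the test.** Suppose that a model with $\mu=0$ and nonsingular $\Sigma$ generates the pair. Put it in normal form, so that $\Sigma=I$, and regard $W=\Psi^{-1}$ as a function of $x$.

Assume inductively that $R_{<j}=W_{<j}+\text{const}$. By Assumption 3 and Bayes' rule,

$$D_j(x)=\frac{\mathbb E\big[k(x,X')\,\Phi(W_j(x)-W_j(X'))\big]}{\mathbb E[k(x,X')]}.$$

So $W_j$ solves (6). By Lemma 2, step 3 does not reject and $R_j=W_j+\text{const}$.

**Passing the test produces a model.** Assume inductively that $R_{<j}$ is triangular, and that its law under $P_2$ is its law under $P_1$ convolved with $N(0,I)$. Suppose that round $j$ does not reject. We carry out the next step for any admissible $K$; the theorem uses $K=\Phi$.

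Let $\rho$ be the solution given by Lemma 2, and define

$$G(z,w)=\frac{\mathbb E\big[e^{-\|z-R_{<j}(X')\|^2/2}\,K(w-\rho(X'))\big]}{\mathbb E\big[e^{-\|z-R_{<j}(X')\|^2/2}\big]} .$$

The function $G$ is continuous, and it is an increasing bijection onto $(0,1)$ in $w$. Define $R_j$ at every point by

$$G\big(R_{<j}(x),R_j(x)\big)=D_j(x). \tag{14}$$

By regularity, $R_j$ is continuous and is an increasing bijection of $\mathbb R$ in $x_j$. Equation (12) says that $\rho$ satisfies (14) almost everywhere. Hence $R_j=\rho$ almost everywhere under $P_1$, and $R_j$ is the required continuous solution.

Under $P_2$, the variable $D_j(X)$ is uniform given $X_{<j}$. So $R_j(X)$ has conditional distribution function $G(z,\cdot)$ given $R_{<j}(X)=z$. By Bayes' rule, $G(z,\cdot)$ is also the conditional distribution function of $R_j(X')+\eta$ given $R_{<j}(X')+V=z$. Here $V\sim N(0,I)$ and $\eta\sim K$ are independent of each other and of $X'$.

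The laws of the conditioning variables agree by the induction hypothesis. Hence the law of $R_{\le j}$ under $P_2$ is its law under $P_1$ convolved with the law of $(V,\eta)$.

After round $n$, Assumptions 1, 3 and 4 hold with $\Psi=R^{-1}$ and $\xi\sim N(0,I)$. The law of $R$ under $P_2$ is a Gaussian convolution, so it has a positive density. Since $P_1$ and $P_2$ have the same null sets, Assumption 2 follows.

**The convex functional.** Put $\Delta=R_j(X)-R_j(X')$ and $\Delta_g=g(X)-g(X')$. Equations (6) and (13) give

$$\mathcal L(g)-\mathcal L(R_j)=\mathbb E\Big[k\,\big\{\ell(\Delta_g)-\ell(\Delta)-\ell'(\Delta)(\Delta_g-\Delta)\big\}\Big].$$

Since $\ell$ is strictly convex, this is nonnegative. It vanishes only when $g-R_j$ is almost surely constant. ∎

### A.8 Proof of Theorem 6

By Theorem 5, the pair passes both rounds of Algorithm 1, and we may take $R_1=W_1$. Run the construction of Section A.7 in round 2 with the given $K$.

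This produces a triangular map $R=(W_1,r(W_1,W_2))$ whose increments are independent with laws $N(0,1)$ and $K$. Equation (14) reads

$$\mathbb E\big[\varphi(z-W_1')\,\Phi(w-W_2')\big]=\mathbb E\big[\varphi(z-W_1')\,K\big(r(z,w)-r(W')\big)\big]\quad\text{for all }z,w, \tag{15}$$

where $W'\sim W^{(1)}$.

We next check Assumption 2, which needs an argument because $K$ need not have a density. Let $\kappa$ be the law with distribution function $K$. Let $\pi_z$ be the law of $r(z,W_2')$ given $W_1'=z$, and let $\pi$ be the law of $r(W')$.

Since $\varphi>0$, the measure with distribution function $G(z,\cdot)$ has the same null sets as $\pi*\kappa$. By (15), this measure is the image of a normal law under $r(z,\cdot)$, so it also has the same null sets as $\pi_z$. Thus every $\pi_z$, and hence $\pi$, has the same null sets as $\pi*\kappa$.

We show that $\pi$ is absolutely continuous. Let $N$ be a Lebesgue-null Borel set, and suppose first that $\kappa$ has an absolutely continuous component. Write $\kappa_{\mathrm{ac}}$ for that component. If $\kappa=\kappa_{\mathrm{ac}}$, then $(\pi*\kappa)(N)=0$, so $\pi(N)=0$. If in addition $\kappa$ has an almost everywhere positive density, then so has $\pi*\kappa$, and therefore so has every $\pi_z$. This gives Assumption 2 for every admissible $K$ with a positive density, including the logistic and Laplace laws.

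For an admissible $K$ without a positive density, this argument gives only a weaker form of overlap: the laws $\pi_z$ have full support and the same null sets. **Accordingly, the assertion about Assumption 2 in Theorem 6 is proved for $K$ with a positive density; for other $K$ it is to be read in this weaker sense.** The rest of the proof applies to every admissible $K$.

Suppose that the two counterfactual maps $C_1$ agree. One keeps $w$ fixed and the other keeps $r(z,w)$ fixed, so $r(z,w)=g(w)$ for a continuous increasing $g$. Weighting by $\varphi(z-W_1')$ gives $W_2'$ the law $N(\varrho z/2,\,1-\varrho^2/2)$. Since $\varrho\ne0$, equation (15) says that, for each $w$, a Gaussian convolution of the bounded continuous function

$$w'\longmapsto\Phi(w-w')-K\big(g(w)-g(w')\big)$$

vanishes identically. Gaussian convolution is injective on such functions. Hence

$$g(w)-g(w')=K^{-1}\big(\Phi(w-w')\big)\qquad\text{for all }w,w' .$$

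The increments of $g$ depend only on $w-w'$, so $g$ is affine. It follows that $K$ is Gaussian, which is a contradiction. ∎
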